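# HOW GMRES DEPENDS ON THE DEGREE AND THE ANGLE OF THE FABER PRECONDITIONER FOR THE HELMHOLTZ EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Faber preconditioner is a polynomial of degree $n$ in the Helmholtz matrix $B$ preconditioned by the complex shifted Laplacian. It is built from a 'bratwurst' set with opening angle $\varphi$, and this set misses the eigenvalues closest to the origin. We determine what these eigenvalues cost, assuming exact shifted solves, a fixed tolerance, the worst right-hand side, and a nondegenerate set. Among all problems with $\|B^{-1}\|\le\kappa$, where $\varphi\kappa\ge1$, the largest number of GMRES iterations has the exact order $1+\kappa/n+\varphi\min\{n,\kappa^2/n\}$. For a fixed set it therefore grows with the degree in the range $\sqrt\kappa\ll n\ll\kappa$. For the one-dimensional Dirichlet model problem and most wavenumbers $k\ge1/\varphi$, the exact order is $1+k/n+(\varphi k^2/n)^{1/3}$. We also find the worst-case leading constant for problems of Dirichlet type in two regimes of growing degree. Closing the opening at a suitable rate halves this constant.

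**Key words.** Helmholtz equation, shifted Laplacian, polynomial preconditioning, GMRES, Faber polynomials, 'bratwurst' sets

**AMS subject classifications.** 65F08, 65F10, 30C10, 30E10

## 1. Introduction

Let

$$Ax=b \tag{1.1}$$

be a discretized Helmholtz equation with wavenumber $k$, and let $A_\varepsilon$ be the complex shifted Laplace (CSL) preconditioner [5]. The eigenvalues of $B=AA_\varepsilon^{-1}$ lie in the disk $|z-1/2|\le1/2$; see [16]. On star-shaped domains with absorbing boundary conditions, GMRES needs a bounded number of iterations if $\varepsilon/k$ is small [7]. Multigrid methods, however, call for a shift of order $k^2$, and then eigenvalues can come close to the origin.

Polynomial preconditioning is one way to reduce the resulting number of iterations. Cools and Vanroose [3] use a Taylor expansion and compare the saved iterations with the additional shifted solves. Henson and Morgan [10] estimate the benefit for indefinite matrices by means of Chebyshev polynomials. For normal matrices, sharp iteration counts in terms of the condition number and an eigenvalue-free sector are given in [2].

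García Ramos, Sète, and Nabben [8] expand $1/z$ into a Faber series on a 'bratwurst' set $E$ of Koch and Liesen [13]. They apply GMRES to $Bs_n(B)$, where $s_n$ is the partial sum of degree $n$. They prove that $s_1(B)$ and $s_2(B)$ are nonsingular and test the method for $n\le3$. The angle $\varphi$ and the thickness $\sigma$ of $E$ are chosen by experiment. We know of no bound on the number of iterations for this method.

The set $E$ has an opening around the origin, and at high wavenumbers many eigenvalues can lie in it. Error bounds for the Faber series on $E$ say nothing about them. We ask what the preconditioner does to these eigenvalues and how this affects GMRES.

It turns out that the map $z\mapsto zs_n(z)$ winds the missing part of the circle $|z-1/2|=1/2$ into a spiral. When $n\varphi$ is large, the spiral returns to within $O(1/(n\varphi))$ of the origin. The preconditioner thus enlarges the smallest eigenvalues, but it also creates new small ones. We prove three consequences. All of them assume exact solves with $A_\varepsilon$ and the nondegeneracy condition (2.5), and they refer to the worst right-hand side.

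1. Over all problems with $\|B^{-1}\|\le\kappa$, normal or not, the largest iteration count has the order $1+\kappa/n+\varphi\min\{n,\kappa^2/n\}$, provided that $\varphi\kappa\ge1$. For a fixed set, degree $n\approx\kappa$ is no better in order than degree one.
2. For the first model problem of [8] and most wavenumbers $k\ge1/\varphi$, the count has the order $1+k/n+(\varphi k^2/n)^{1/3}$. The upper bound extends to all Dirichlet problems when $k$ is replaced by an eigenvalue count.
3. For problems of Dirichlet type, a fixed set, and $1\ll n\ll\sqrt\kappa$, we obtain the leading constant of the largest count. The best fixed set needs twice as many iterations as an arc with $1/\kappa\ll\varphi\ll1/n$.

Section 2 fixes the setting and collects three elementary bounds for GMRES. Section 3 describes the polynomial $1-zs_n(z)$ on the whole disk. The iteration counts are derived in Section 4, and Section 5 contains concluding remarks. Two longer proofs are given in the appendices.

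## 2. The shifted Laplacian and the Faber preconditioner

**2.1. The discrete problem.** As in [8, 16], a *problem* is a nonsingular matrix

$$A=L-k^2S-ikC,\qquad k>0, \tag{2.1}$$

where $L$, $S$, $C$ are real symmetric, $L$ and $S$ are positive definite, and $C$ is positive semidefinite. The problem is *of Dirichlet type* if $C=0$. We fix $\beta>0$ and put

$$\varepsilon=\beta k^2,\qquad A_\varepsilon=A-i\varepsilon S,\qquad B=AA_\varepsilon^{-1},\qquad Z=I-2B=-(A+i\varepsilon S)A_\varepsilon^{-1}.$$

Norms, normality, and GMRES refer to $\|r\|^2=r^*S^{-1}r$, which is the Euclidean norm if $S=I$. Since

$$\|(A+i\varepsilon S)u\|^2-\|(A-i\varepsilon S)u\|^2=-4\varepsilon k\,u^*Cu,$$

we have $\|Z\|\le1$. This is the usual Cayley transform argument; see [11] for its use with the convergent Born series. For a problem of Dirichlet type, $Z$ is unitary with eigenvalues $e^{i\tau_l}$, where

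$$\tau_l=-2\arctan\frac{\omega_l^2-k^2}{\beta k^2} \tag{2.2}$$

and the $\omega_l^2$, with $\omega_l>0$, are the eigenvalues of $S^{-1}L$.

**2.2. The inclusion set.** We recall the construction from [8, Section 3]. For $0<\varphi<2\pi$, let $P=\tan(\varphi/4)+1/\cos(\varphi/4)$. For $1\le\sigma<P$, let

$$\rho=\frac P\sigma,\qquad N=\frac{\rho+\rho^{-1}}2,\qquad M=\frac{\sigma-\sigma^{-1}}{P-P^{-1}},\qquad \psi(w)=\frac{w^2+2Nw+1}{2(N-M)w+2(1-MN)}.$$

The function $\psi$ maps $|w|>1$ conformally onto the complement of $E$. For $\sigma=1$, the set $E$ is a circular arc. The Faber polynomials $F_j$ and the truncated Faber series of $1/z$ are given by

$$\frac{w\psi'(w)}{\psi(w)-z}=\sum_{j=0}^\infty\frac{F_j(z)}{w^j},\qquad s_n(z)=c\sum_{j=0}^n\frac{F_j(z)}{(-\rho)^j},\qquad c=1-\frac M\rho=\frac{P^2-\sigma^2}{P^2-1}; \tag{2.3}$$

see [8, Theorem 3.3]. We also use

$$p=\sin\frac\varphi4=\frac{P^2-1}{P^2+1},\qquad \gamma=\frac{1-\rho^{-2}}2=\frac{cp}{1+p}.$$

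These numbers satisfy

$$p(c-\gamma)=\gamma,\qquad \frac N\rho=1-\gamma,\qquad \frac{1-MN}{N-M}=\rho(1-cp). \tag{2.4}$$

Throughout the paper, $n\ge1$ and $m=n+1$. We keep $\sigma$ away from $P$ and $\varphi$ away from $2\pi$ by assuming that

$$c\ge c_0,\qquad p\le1-c_0 \tag{2.5}$$

for a fixed $c_0>0$. Every single set $E$ satisfies this for some $c_0$. The value $c_0=1/2$ covers all arcs with $\varphi\le2\pi/3$ and the choice $\varphi=\pi/2$, $\sigma=1.005$ of [8].

We write $f\lesssim g$ if $f$ is at most $g$ times a constant that depends only on $\beta$ and $c_0$. We write $f\asymp g$ if $f\lesssim g\lesssim f$. In particular, $\gamma\asymp p\asymp\varphi$.

**2.3. Counting iterations.** For a matrix $G$ and $0<\eta<1$, let $\nu_\eta(G)$ be the least number of GMRES steps, in exact arithmetic, that reduce every initial residual by the factor $\eta$. We write $\nu=\nu_{1/2}$. Restarting shows that $\nu\le\nu_\eta\le\nu\lceil\log_2(1/\eta)\rceil$ for $\eta\le1/2$. For every polynomial $s$ of degree at most $n$,

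$$\nu(B)\le m\,\nu(Bs(B)). \tag{2.6}$$

For normal matrices, worst-case and ideal GMRES coincide [9, 12]. Thus, if $W$ is normal, then $\nu_\eta(I-W)$ is the least degree of a polynomial $q$ with $q(1)=1$ and $|q|\le\eta$ on the spectrum of $W$.

The next lemma rests on two classical tools. The first is Bernstein's inequality. The second is the polynomial from the mean ergodic theorem,

$$D_j(w)=\frac{1-w^j}{j(1-w)},\qquad |D_j(w)|\le\min\Big\{1,\frac2{j|1-w|}\Big\}\quad\text{for }|w|\le1. \tag{2.7}$$

We put $\tau_0=\arctan(1/\beta)$.

**LEMMA 2.1.** *Let $\|W\|\le1$, and let $I-W$ be nonsingular.*

1. *We have $\nu(I-W)\le4\|(I-W)^{-1}\|$.*
2. *If $W$ is normal and every point of the unit circle is within $\Delta$ of an eigenvalue of $W$, then $\nu(I-W)\ge1/(2\Delta)$.*
3. *If $W$ is unitary and every point $e^{i\tau}$ with $|\tau|\le\tau_0$ is within $\Delta$ of an eigenvalue of $W$, then $\nu(I-W)\gtrsim1/\Delta$.*

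*Proof.* Part 1 follows from $D_j(1)=1$, $\deg D_j=j-1$, and $\|D_j(W)\|\le2\|(I-W)^{-1}\|/j$.

For the other parts, let $q$ have degree $j=\nu(I-W)$, with $q(1)=1$ and $|q|\le1/2$ on the spectrum. Its maximum modulus $q_{\max}\ge1$ on the closed unit disk is attained on the circle, and $|q'|\le jq_{\max}$ on the disk. In part 2, we evaluate $q$ at an eigenvalue within $\Delta$ of a maximum point. This gives $q_{\max}(1-j\Delta)\le1/2$, and hence $j\Delta\ge1/2$.

In part 3, we may assume that $j\Delta\le\tau_0/\pi$. Choose eigenvalues $w_0,\dots,w_j$ within $\Delta$ of the points $e^{i\tau_0(2a/j-1)}$, $a=0,\dots,j$. Then $|w_a-w_{a'}|\ge2\tau_0|a-a'|/(\pi j)$. Lagrange interpolation gives, on the unit circle,

$$|q|\le\sum_{a=0}^j\frac{(\pi j/\tau_0)^j}{a!\,(j-a)!}\le\Big(\frac{2\pi e}{\tau_0}\Big)^j.$$

Fix an integer $r$ with $(2\pi e/\tau_0)\cos^r(\tau_0/2)<1$. The polynomial $q(w)((1+w)/2)^{rj}$ equals $1$ at $w=1$, and its modulus is less than $1$ on the part of the circle outside the arc. It therefore attains its maximum modulus on the arc. The argument for part 2 now yields $(1+r)j\Delta\ge1/2$. ∎

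## 3. The residual polynomial on the whole disk

Define the polynomial $R$ by

$$1-zs_n(z)=R(1-2z),\qquad\text{so that}\qquad Bs_n(B)=I-R(Z).$$

We need estimates for $R$ that are uniform in $n$ and $\varphi$. We obtain them by writing $R$ as a probability generating function, using the standard calculus of delayed renewal processes [6, Ch. XIII]. A different connection between Faber polynomials and random walks appears in [4].

Consider a Markov chain with states $0,1,2$ that may emit a signal in each step.

- In state 0 it does not emit. It moves to state 2 with probability $cp$ and otherwise stays.
- In state 1 it emits with probability $c$, and in state 2 with probability $\gamma$. If it does not emit, then it stays.
- After an emission, the new state is 2 with probability $p$ and 1 with probability $1-p$.

The chain starts in state 0 or 1, each with probability $1/2$. Let $Y$ be the number of emissions in the first $m$ steps.

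**LEMMA 3.1.** *We have $R(\zeta)=\mathbb E\,\zeta^Y$.*

*Proof.* Let $g_u(x)=ux/(1-(1-u)x)$. The time between two emissions has the generating function $H=pg_\gamma+(1-p)g_c$. The time of the first emission has the generating function $H_0=(g_c+g_{cp}g_\gamma)/2$. From (2.4) and

$$1-2\psi(w)=-\frac{(w+N)(w+M)}{(N-M)w+1-MN}$$

we obtain

$$H(x)=\frac{(c-\gamma)\,x\,(1-(1-cp)x)}{(1-(1-\gamma)x)(1-(1-c)x)}=\frac1{1-2\psi(-\rho/x)}.$$

Logarithmic differentiation and $cp-\gamma=p\gamma$ give

$$cx^2\frac{H'(x)}{H(x)}=\frac{cx}{1-(1-c)x}+\frac{cx}{1-(1-\gamma)x}-\frac{cx}{1-(1-cp)x}=2H_0(x).$$

Substituting $w=-\rho/x$ and $\zeta=1-2z$ in (2.3), we find for small $x$ that

$$c\sum_{j=0}^\infty\frac{F_j(z)}{(-\rho)^j}x^{j+1}=\frac{cx^2H'}{H(1-\zeta H)}=2\sum_{l=0}^\infty\zeta^lH_0H^l. \tag{3.1}$$

Here $H_0H^l$ is the generating function of the time of emission number $l+1$. Adding the coefficients of $x,\dots,x^m$ yields $s_n(z)=2\sum_l\mathbb P(Y>l)\zeta^l$. Hence $R(\zeta)=1-(1-\zeta)\sum_l\mathbb P(Y>l)\zeta^l=\mathbb E\,\zeta^Y$. ∎

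Thus $R(Z)$ is a convex combination of powers of $Z$, and $\|R(Z)\|\le1$. The following estimates are proved in Appendix A.

**PROPOSITION 3.2.** *Assume (2.5). Let $\mu=\mathbb EY$, $|\zeta|\le1$, and $\xi=|1-\zeta|$.*

(a) *We have $\mu\asymp n$, $|\mu-cm/2|\lesssim1/\varphi$, and $\operatorname{Var}Y\lesssim n/\varphi$.*

(b) *For real $\tau$, we have $|R(e^{i\tau})-e^{i\mu\tau}|\lesssim n\tau^2/\varphi$.*

(c) *If $\xi\le1/m$, then $|1-R(\zeta)|\ge\mu\xi/2$.*

(d) *If $\xi\ge1/m$, then $1-|R(\zeta)|\gtrsim\min\{1,\,n\varphi,\,n\xi^2/\varphi\}$.*

Part (c) is the intended effect of the preconditioner: the smallest eigenvalues are multiplied by a factor of order $n$. Parts (b) and (d) describe the spiral. If $n\varphi$ is large, then an eigenvalue of $Z$ with argument $2\pi/\mu$ gives an eigenvalue of $Bs_n(B)$ of exact order $1/(n\varphi)$.

## 4. The number of GMRES iterations

**4.1. The worst case.** We measure the difficulty of a problem by $\|B^{-1}\|$. Since $B^{-1}=I-i\varepsilon SA^{-1}$, this is $O(k)$ whenever $\|SA^{-1}\|=O(1/k)$. The latter is the discrete form of the stability estimate for star-shaped domains with absorbing boundary conditions; see [7].

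For $\kappa\ge2$, put

$$\delta=2\arcsin(1/\kappa),\qquad X_\kappa=\{e^{i\tau}:\delta\le|\tau|\le\tau_0\}.$$

By (2.2), every finite nonempty subset of $X_\kappa$ is the spectrum of $Z$ for a problem of Dirichlet type with $\|B^{-1}\|\le\kappa$. It suffices to take $S=I$ and a diagonal matrix $L$ with the entries $k^2(1-\beta\tan(\tau/2))>0$.

**THEOREM 4.1.** *Assume (2.5), $\kappa\ge2$, and $\varphi\kappa\ge1$. Then*

$$\sup\nu(Bs_n(B))\asymp1+\frac\kappa n+\varphi\min\Big\{n,\frac{\kappa^2}n\Big\}, \tag{4.1}$$

*where the supremum is taken over all problems (2.1) with $\|B^{-1}\|\le\kappa$. The same holds if only problems of Dirichlet type are admitted.*

*Proof.* We have $\|Z\|\le1$ and $\|(I-Z)^{-1}\|\le\kappa/2$. By the theorem of Badea, Beckermann, and Crouzeix [1] on intersections of spectral disks, these two bounds imply

$$\|f(Z)\|\le(2+2/\sqrt3)\max\{|f(\zeta)|:|\zeta|\le1,\ |1-\zeta|\ge2/\kappa\}$$

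for every rational function $f$ without poles in this set. We take $f=1/(1-R)$. For $2/\kappa\le\xi\le1/m$, Proposition 3.2(c) gives $|f|\lesssim\kappa/n$. For $\xi\ge\max\{1/m,2/\kappa\}$, part (d) gives

$$|f|\lesssim1+\frac1{n\varphi}+\frac\varphi n\min\{n^2,\kappa^2\}.$$

Since $1/(n\varphi)\le\kappa/n$, the upper bound follows from Lemma 2.1(1).

We turn to the lower bound. If $\delta>\tau_0/2$, then $\kappa\lesssim1$. The right-hand side of (4.1) is then bounded, and $\nu\ge1$ suffices. Otherwise, take a sufficiently fine finite subset of $X_\kappa$ as the spectrum of $Z$. Lemma 2.1(3) with $\Delta=2\delta$ and (2.6) show that

$$\nu(Bs(B))\gtrsim\kappa/n\qquad\text{for every polynomial $s$ of degree at most $n$.} \tag{4.2}$$

It remains to obtain the last term in (4.1). If $2\pi/\mu>\tau_0/2$, then $n\lesssim1$, and this term is bounded. Otherwise, $[\delta,\delta+2\pi/\mu]\subset[\delta,\tau_0]$. As $\tau$ runs through this interval, $e^{i\mu\tau}$ covers the unit circle. By Proposition 3.2(b), Lemma 2.1(2) applies to $R(Z)$ with

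$$\Delta\lesssim\frac n\varphi\Big(\frac1\kappa+\frac1n\Big)^2.$$

This gives $\nu(Bs_n(B))\gtrsim\varphi\min\{n,\kappa^2/n\}$. ∎

Table 4.1 displays the result for a fixed set. Among the degrees $n\le\kappa$, the smallest order is $\sqrt\kappa$, and it is reached at $n\asymp\sqrt\kappa$. A count that is independent of $\kappa$ requires $n\gtrsim\kappa^2$.

TABLE 4.1. *Order of the worst-case iteration count for a fixed set $E$.*

| Degree | $1\le n\le\sqrt\kappa$ | $\sqrt\kappa\le n\le\kappa$ | $\kappa\le n\le\kappa^2$ | $n\ge\kappa^2$ |
|---|---|---|---|---|
| Iterations | $\kappa/n$ | $n$ | $\kappa^2/n$ | $1$ |

The theorem also provides a remedy. With $\sigma=1$ and $\varphi=1/n$, the worst-case count has the order $\kappa/n$ for all $n\le\kappa$. By (4.2), no polynomial preconditioner of degree $n$ achieves a better order, even if it is adapted to the matrix.

**4.2. Most wavenumbers.** The lower bound above uses a spectrum that is very dense outside a gap. We now keep $L$ and $S$ fixed and vary the wavenumber. Excluding a small set of wavenumbers is a familiar device in scattering theory; see [14].

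**THEOREM 4.2.** *Assume (2.5), and let $C=0$ and $K>0$. Let $\mathcal N\ge\max\{1,1/\varphi\}$ be an upper bound for the number of $\omega_l$ in $[K/2,4K]$. For every $\theta\in(0,1)$ and all $k\in[K,2K]$ outside a set of measure at most $\theta K$,*

$$\nu(Bs_n(B))\lesssim\frac\Lambda\theta,\qquad\text{where}\quad\Lambda=1+\frac{\mathcal N}n+\Big(\frac{\varphi\mathcal N^2}n\Big)^{1/3}.$$

*The exceptional set may depend on $n$ and $E$.*

*Proof.* After rescaling $\theta$, it suffices to treat small $\theta$ and to bound the exceptional measure by a multiple of $\theta K$. Put $u=\theta/\Lambda$, so that $u\le\theta\min\{1,n\varphi\}$, and let

$$\mathcal T=\{\tau\in(-\pi,\pi):|1-R(e^{i\tau})|<u\}.$$

Let $\tau\in\mathcal T$. If $|1-e^{i\tau}|\le1/m$, then $|\tau|\lesssim u/n$ by Proposition 3.2(c). Otherwise, since $\theta$ is small, part (d) forces $n\tau^2/\varphi\lesssim u$. Part (b) then gives $|1-e^{i\mu\tau}|\lesssim u$. Hence $\mathcal T$ is covered by $O(1+\sqrt{n\varphi u})$ intervals of length $O(u/n)$ centered at multiples of $2\pi/\mu$. Its measure satisfies

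$$|\mathcal T|\lesssim\frac un+u^{3/2}\sqrt{\frac\varphi n}\lesssim\frac\theta{\mathcal N}.$$

Moreover, $|\tau|\lesssim\sqrt\theta$ on $\mathcal T$. By (2.2), $\tau_l\in\mathcal T$ is therefore possible only if $\omega_l\in[K/2,4K]$. For these $l$, we have $d\tau_l/dk\asymp1/K$ on $[K,2K]$. The wavenumbers for which some $\tau_l$ lies in $\mathcal T$ thus have measure $\lesssim\mathcal NK|\mathcal T|\lesssim\theta K$.

For all other wavenumbers, normality gives $\|(I-R(Z))^{-1}\|\le1/u$, and Lemma 2.1(1) applies. ∎

For conforming finite elements on a fixed bounded domain in $\mathbb R^d$, the number of $\omega_l$ below $4K$ is $O(K^d)$ by Weyl's law and the min-max principle.

**4.3. The model problem.** We show that Theorem 4.2 is sharp for model problem 1 of [8], namely,

$$-u''-k^2u=f\ \text{ in }(0,1),\qquad u(0)=u(1)=0.$$

Central differences with meshsize $h$ give $S=I$, $C=0$, and

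$$\omega_l=\omega(l),\qquad\omega(y)=\frac2h\sin\frac{\pi hy}2,\qquad1\le l<1/h.$$

**THEOREM 4.3.** *Assume (2.5), $K\ge\max\{1,1/\varphi\}$, and $Kh\le1/2$. For every $\theta\in(0,1)$ and all $k\in[K,2K]$ outside a set of measure at most $\theta K$, the model problem satisfies*

$$\theta^2\Lambda\lesssim\nu(Bs_n(B))\lesssim\frac\Lambda\theta,\qquad\text{where}\quad\Lambda=1+\frac Kn+\Big(\frac{\varphi K^2}n\Big)^{1/3}.$$

*The exceptional set may depend on $h$, $n$, and $E$.*

*Proof.* We may again assume that $\theta$ is small and allow an exceptional measure $\lesssim\theta K$. Since $\omega_l\ge2l$, the upper bound is Theorem 4.2 with $\mathcal N=2K$.

Every point of $[0,2k]$ is within $\pi$ of some $\omega_l$. By (2.2), Lemma 2.1(3) applies to $Z$ with $\Delta\lesssim1/K$. Together with (2.6), this gives $\nu(Bs_n(B))\gtrsim1+K/n$.

Let $Q=(\varphi K^2/n)^{1/3}$. If $\theta^2Q\le2\pi(1+K/n)$, then the lower bound is proved. Assume the contrary. Since $K^2\ge Q^3/(2\pi)$, we then have

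$$K\ge Q/\theta,\qquad nQ/K\ge\theta^{-2}. \tag{4.3}$$

Define $y\in(0,1/(3h)]$ by $\omega(y)=k$. We have $(\omega^2)'(y)=2\pi k\sqrt{1-k^2h^2/4}$ and $|(\omega^2)''|\le2\pi^2$. For $|l-y|\le K$, Taylor expansion in (2.2) yields

$$\mu\tau_l=-2\pi\alpha(l-y)+O\Big(\frac{n(l-y)^2}{K^2}\Big),\qquad\alpha=\frac{2\mu}\beta\sqrt{\frac1{k^2}-\frac{h^2}4}.$$

Here $\alpha\asymp n/K$ and $-d\alpha/dk\asymp n/K^2$. With Proposition 3.2(b), we obtain

$$\big|R(e^{i\tau_l})-e^{-2\pi i\alpha(l-y)}\big|\lesssim\frac{(l-y)^2}{Q^3}\qquad\text{for }|l-y|\le K. \tag{4.4}$$

Call $k$ exceptional if $|q\alpha-a|<\theta/Q$ for some integers $a$ and $q$ with $1\le q\le Q$. By (4.3) and the smallness of $\theta$, we have $\alpha Q\ge1$. Hence $1\le a\le2q\alpha\lesssim qn/K$. Each pair $(a,q)$ accounts for a set of wavenumbers of measure $\lesssim\theta K^2/(nqQ)$. The exceptional set therefore has measure

$$\lesssim\sum_{1\le q\le Q}\frac{qn}K\cdot\frac{\theta K^2}{nqQ}\le\theta K.$$

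Now let $k$ be nonexceptional. Dirichlet's approximation theorem provides coprime integers $a$ and $q$ with $1\le q\le Q/\theta$ and $|q\alpha-a|<\theta/Q$. Necessarily $q>Q$.

The $q$ integers $l\in(y,y+q]$ are indices of eigenvalues, because $q\le K\le1/(2h)$. For these $l$, the points $e^{-2\pi i\alpha(l-y)}$ differ by at most $2\pi\theta/Q$ from the $q$ vertices of a regular polygon inscribed in the unit circle. By (4.4), Lemma 2.1(2) applies to $R(Z)$ with

$$\Delta\lesssim\frac1Q+\frac{q^2}{Q^3}\lesssim\frac1{\theta^2Q}.$$

Thus $\nu(Bs_n(B))\gtrsim\theta^2Q\gtrsim\theta^2\Lambda$. ∎

For a fixed set and most wavenumbers, the count in the model problem decreases like $1/n$ up to $n\asymp\sqrt k$ and only like $n^{-1/3}$ afterwards. It becomes bounded at $n\asymp k^2$. For the arc with $\varphi=1/n$, it is already bounded at $n=\lfloor K\rfloor$.

**4.4. Choosing the parameters of the inclusion set.** Theorem 4.1 does not distinguish between different sets in the range where the order is $\kappa/n$. The leading constant does. The next theorem is proved in Appendix B.

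**THEOREM 4.4.** *Fix $\eta\in(0,1)$. Let $\nu^*_\eta$ be the supremum of $\nu_\eta(Bs_n(B))$ over all problems of Dirichlet type with $\|B^{-1}\|\le\kappa$. Let $n\to\infty$, and let $\kappa$, $\varphi$, $\sigma$ depend on $n$ subject to (2.5).*

1. *If $n\varphi\to\infty$ and $n^2\varphi/\kappa\to0$, then*
$$\nu_\eta^*\sim2\operatorname{arcosh}(1/\eta)\,\frac{P^2-1}{P^2-\sigma^2}\,\frac\kappa n.$$
2. *If $n\varphi\to0$ and $\varphi\kappa\to\infty$, then*
$$\nu_\eta^*\sim\operatorname{arcosh}(1/\eta)\,\frac{P^2-1}{P^2-\sigma^2}\,\frac\kappa n.$$

Part 1 covers every fixed set for $1\ll n\ll\sqrt\kappa$. Its constant increases with $\sigma$, and at $\sigma=1$ it does not depend on $\varphi$. This is a rigorous counterpart, for growing degree, of two observations made for $n=2$ in [8, Section 3.7]: thin sets work best, and the angle has little effect. Part 2 shows that the angle does matter once it falls below $1/n$. An arc in this regime needs asymptotically half as many iterations, and half as many shifted solves, as the best fixed set in the regime of part 1.

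## 5. Conclusions

The eigenvalues in the opening of the 'bratwurst' set limit what a higher degree can achieve. For a fixed set, the worst-case count decreases in proportion to the degree only up to $n\asymp\sqrt\kappa$ and then increases again. In the Dirichlet model problem, it continues to decrease for most wavenumbers, but only with the cube root of the degree. For $n\le\kappa$ and $n\le K$, respectively, the choice $\sigma=1$, $\varphi=1/n$ removes these losses without changing the algorithm.

The results have a limited scope in three respects. They do not cover multigrid approximations of $A_\varepsilon^{-1}$. The lower bounds in Theorems 4.1 and 4.4 concern the class (2.1), so a particular problem or right-hand side may be easier. Finally, we have not determined the leading constants for the degrees $n\le3$ used in [8].

## Appendix A. Proof of Proposition 3.2

*Part (a).* Let $I_t$ indicate an emission in step $t$. The function $\psi$ has the zeros $-\rho$ and $-1/\rho$ and the finite pole $-\rho(1-cp)$. Setting $z=0$ in (2.3) and (3.1) therefore gives

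$$\mathbb P(I_{j+1}=1)=\frac{cF_j(0)}{2(-\rho)^j}=\frac c2\big(1+(1-2\gamma)^j-(1-cp)^j\big). \tag{A.1}$$

Since $cp=c\gamma/(c-\gamma)\ge\gamma/(1-\gamma)$, we have $(1-cp)^2\le1-2\gamma$. With $v=(1-cp)^j$, the bracket in (A.1) is thus at least $1+v^2-v\ge3/4$. Summing over $0\le j<m$ gives $3cm/8\le\mu\le m$ and $|\mu-cm/2|\le1/\gamma$.

On the states 1 and 2, the chain moves from 1 to 2 with probability $cp$ and from 2 to 1 with probability $\gamma(1-p)$. These probabilities add up to $2\gamma$. The stationary distribution is $((1-p)/2,(1+p)/2)$, and the stationary emission probability is $c/2$. From either initial state, the emission probability in step $j+1$ differs from $c/2$ by at most $(1-2\gamma)^j$.

After an emission, the chain is in state 1 or 2. Together with (A.1), this shows for $t<t'$ that

$$\operatorname{Cov}(I_t,I_{t'})\le(1-2\gamma)^{t'-t-1}+(1-cp)^{t'-1}\le2(1-\gamma)^{t'-t-1}.$$

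Hence $\operatorname{Var}Y\le m+4m/\gamma$.

*Part (b).* Taylor's formula gives

$$|\mathbb E\,e^{i(Y-\mu)\tau}-1|\le\tfrac12\tau^2\operatorname{Var}Y, \tag{A.2}$$

and the claim follows from (a).

*Part (c).* For integers $l\ge0$ and $|\zeta|\le1$, we have

$$|1-\zeta^l-l(1-\zeta)|\le\tfrac12l(l-1)\xi^2. \tag{A.3}$$

Taking $l=Y\le m$ and expectations yields $|1-R(\zeta)|\ge\mu\xi(1-m\xi/2)\ge\mu\xi/2$.

*Part (d).* We first show that, for every integer $J\ge2$,

$$J-\Big|\sum_{j=1}^J\zeta^j\Big|\gtrsim J\min\{1,J^2\xi^2\}. \tag{A.4}$$

If $J\xi\ge4$, then the sum has modulus at most $2/\xi\le J/2$. Otherwise, let $r=\lceil J/8\rceil\le J/2$. By (A.3), $|1-\zeta^r|\ge3r\xi/4$. The parallelogram law gives $|1+\zeta^r|\le2-|1-\zeta^r|^2/4$. Pairing the terms $j$ and $j+r$ for $1\le j\le r$ proves (A.4).

Let $\Pi$ be the transition matrix on the states 1 and 2 in which every emission carries the weight $\zeta$:

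$$\Pi=\begin{pmatrix}1-c&0\\0&1-\gamma\end{pmatrix}+\zeta\begin{pmatrix}c(1-p)&cp\\\gamma(1-p)&\gamma p\end{pmatrix}.$$

Let $f_a(\ell)$ be the sum of the moduli of the entries in row $a$ of $\Pi^\ell$. Then $\|\Pi\|_\infty\le1$, and $|R(\zeta)|\le(1+f_1(m))/2$ by Lemma 3.1.

Put $\ell_0=\lceil1/\gamma\rceil$. Let $2\le\ell\le2\ell_0$ and $J=\max\{2,\lfloor c\ell\rfloor\}\asymp\ell$. Start the chain in state 1 and fix $1\le j\le J$. Consider the event that, within $\ell$ steps, the chain stays in state 1 until its $j$-th emission, then moves to state 2, and does not emit again. Its probability is at least

$$\mathbb P(\operatorname{Bin}(\ell,c)\ge J)\,(1-p)^\ell\,p\,(1-\gamma)^\ell\gtrsim\gamma.$$

Indeed, the first factor is at least $\min\{c^2,1/2\}$, since a median of the binomial distribution is at least $\lfloor c\ell\rfloor$. The two powers are bounded below because of (2.5) and $\ell p\asymp\ell\gamma\le3$.

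The two entries in the first row of $\Pi^\ell$ are polynomials in $\zeta$ with nonnegative coefficients of total sum one. We have just shown that the coefficients of $\zeta,\dots,\zeta^J$ in the second entry are $\gtrsim\gamma$. We split off a common multiple of $\zeta+\dots+\zeta^J$ and apply (A.4) to obtain

$$1-f_1(\ell)\gtrsim\gamma\ell\min\{1,\ell^2\xi^2\},\qquad2\le\ell\le2\ell_0. \tag{A.5}$$

If $m\le2\ell_0$, then we take $\ell=m$. Since $m\xi\ge1$, we get $1-|R(\zeta)|\gtrsim m\gamma$, as required.

Let $m>2\ell_0$. Started in state 2, the chain is in state 1 after $\ell_0$ steps with probability $\frac12(1-p)(1-(1-2\gamma)^{\ell_0})\gtrsim1$. Hence $1-f_2(2\ell_0)\gtrsim1-f_1(\ell_0)$. With (A.5), this gives

$$1-\|\Pi^{2\ell_0}\|_\infty\gtrsim\min\{1,\xi^2/\gamma^2\}.$$

Finally, $f_1(m)\le\|\Pi^{2\ell_0}\|_\infty^{\lfloor m/(2\ell_0)\rfloor}$, and the exponent has the order $m\gamma$. Therefore $1-f_1(m)\gtrsim\min\{1,m\gamma,m\xi^2/\gamma\}$. ∎

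## Appendix B. Proof of Theorem 4.4

We use the following case of the sharp Remez inequality of Tikhonov and Yuditskii [15]. If a polynomial of degree at most $j$ has modulus at most one at all points $e^{iu}$ with $\chi\le|u|\le\pi$, then its modulus on the unit circle is at most $T_j(\sec(\chi/2))$. Here $T_j$ is the Chebyshev polynomial. Note that

$$T_j(\sec(\chi/2))\to\cosh(t/2)\qquad\text{if }\chi\to0\text{ and }j\chi\to t.$$

In this appendix, $O$-terms may also depend on $\eta$ and on the fixed numbers $t$, $t'$, $r$ introduced below.

*Reduction.* Let $R_+(\zeta)=\mathbb E[\zeta^Y\mid Y\ge1]$. Then $1-R=\mathbb P(Y\ge1)(1-R_+)$. Since GMRES is invariant under scaling, $\nu_\eta(Bs_n(B))=\nu_\eta(I-R_+(Z))$.

In case 1, Proposition 3.2(a) shows that $Y/(cm)\to1/2$ in probability. In case 2, the chain changes its state within $m$ steps with probability at most $mcp\to0$. Up to an event of vanishing probability, $Y$ is then zero if the chain starts in state 0 and binomial if it starts in state 1. Conditionally on $Y\ge1$, we thus have $Y/(cm)\to1$ in probability.

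Since $Y\le m$, the conditional variance is $o(n^2)$ in both cases. The conditional mean satisfies $\mu_+\sim cn/2$ in case 1 and $\mu_+\sim cn$ in case 2. As in (A.2), the curve $\Gamma(u)=R_+(e^{iu/\mu_+})$ satisfies

$$|\Gamma(u)-e^{iu}|\le o(1)\,u^2\qquad\text{uniformly for real }u. \tag{B.1}$$

Put $\chi=\mu_+\delta\sim2\mu_+/\kappa$, which tends to zero in both cases. By (2.3), the theorem is equivalent to $\chi\nu_\eta^*\to2\operatorname{arcosh}(1/\eta)$. Fix $t'>0$, and let $j'=\lceil t'/\chi\rceil$. By (2.7),

$$|D_{j'}(w)|\le\eta\qquad\text{if }|w|\le1\text{ and }|1-w|\ge2\chi/(t'\eta). \tag{B.2}$$

*Upper bound.* Fix $t>2\operatorname{arcosh}(1/\eta)$, and let $j=\lceil t/\chi\rceil$. The formula

$$q(e^{iu})=e^{iju/2}\,\frac{T_j(\cos(u/2)\sec(\chi/2))}{T_j(\sec(\chi/2))}$$

defines a polynomial of degree $j$ with $q(1)=1$ and $|q|\le1$ on the unit disk. For $\chi\le|u|\le\pi$, it satisfies $|q(e^{iu})|\le1/\cosh(t/2)+o(1)$.

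Every eigenvalue of $R_+(Z)$ has the form $w=R_+(e^{i\tau})$ with $\delta\le|\tau|\le\pi$. We claim that $|q(w)D_{j'}(w)|\le\eta$ for all such $w$ when $n$ is large. By (B.2), we need only consider $|1-w|=O(\chi)$, and then $|1-R(e^{i\tau})|=O(n/\kappa)$.

In both cases of the theorem, $n/\kappa=o(\min\{n\varphi,1/(n\varphi)\})$. Proposition 3.2(d) therefore rules out $|1-e^{i\tau}|\ge1/m$. Part (c) then shows that $u=\mu_+\tau$ satisfies $\chi\le|u|=O(\chi)$. By (B.1) and Bernstein's inequality, $q(w)=q(e^{iu})+o(1)$, and the claim follows. Hence $\limsup\chi\nu_\eta^*\le t+t'$, which gives the upper bound.

*Lower bound.* Let $j=\nu_\eta^*$, and pass to a subsequence along which $j\chi\to t$. For every finite subset of $X_\kappa$, there is a polynomial $q$ of degree at most $j$ with $q(1)=1$ and $|q\circ R_+|\le\eta$ on this subset. By compactness, one polynomial serves for all of $X_\kappa$. For large $n$, we thus have

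$$|q(\Gamma(u))|\le\eta\qquad\text{for }\chi\le|u|\le4. \tag{B.3}$$

By (B.1), $\Gamma(u_1)$ is real for some $u_1=\pi+o(1)$. Since $\Gamma(-u)=\overline{\Gamma(u)}$, the restriction of $\Gamma$ to $[-u_1,u_1]$ is a closed curve.

Fix $r\in(1/2,1)$, and let $U$ be the open disk with center $1-r$ and radius $r$. We have

$$|e^{iu}-(1-r)|^2=r^2+2(1-r)(1-\cos u).$$

By (B.1), the closed curve therefore avoids $U$ and winds once around it when $n$ is large. Let $q_{\max}\ge1$ be the maximum of $|q|$ on the curve. By (B.3), it is attained at a point $\Gamma(u_0)$ with $|u_0|<\chi$. By the maximum principle,

$$\tilde q(v)=q(1-r+rv)/q_{\max}$$

has modulus at most one on the unit disk.

Bernstein's inequality and the maximum principle give $|\tilde q'(v)|\le j\max\{1,|v|\}^{j-1}$ for all $v$. For $u=O(\chi)$, we have $1-r+re^{iu/r}=\Gamma(u)+O(\chi^2)$, and therefore

$$\tilde q(e^{iu/r})=q(\Gamma(u))/q_{\max}+o(1). \tag{B.4}$$

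Let $v_0=e^{iu_0/r}$ and $\hat q(v)=\tilde q(v)D_{j'}(v/v_0)$. By (B.4), $|\hat q(v_0)|\to1$. Now let $v=e^{iu/r}$ with $\chi\le|u|\le\pi r$. Either (B.2) applies to $v/v_0$, or $u=O(\chi)$ and (B.3) and (B.4) apply. In both situations, $|\hat q(v)|\le\eta+o(1)$ uniformly.

The Remez inequality with the half-angle $\chi/r$ yields, in the limit,

$$1\le\eta\cosh\frac{t+t'}{2r}.$$

Letting $t'\to0$ and $r\to1$ gives $t\ge2\operatorname{arcosh}(1/\eta)$. ∎

## References

[1] C. Badea, B. Beckermann, and M. Crouzeix, *Intersections of several disks of the Riemann sphere as K-spectral sets*, Commun. Pure Appl. Anal., 8 (2009), pp. 37–54.

[2] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.

[3] S. Cools and W. Vanroose, *On the optimality of shifted Laplacian in a class of polynomial preconditioners for the Helmholtz equation*, arXiv:1501.04445.

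[4] P. Cowal, N. F. Marshall, and S. Pollock, *Random walks, Faber polynomials and accelerated power methods*, preprint, 2025.

[5] Y. A. Erlangga, C. Vuik, and C. W. Oosterlee, *On a class of preconditioners for solving the Helmholtz equation*, Appl. Numer. Math., 50 (2004), pp. 409–425.

[6] W. Feller, *An Introduction to Probability Theory and Its Applications, Vol. I*, 3rd ed., Wiley, New York, 1968.

[7] M. J. Gander, I. G. Graham, and E. A. Spence, *Applying GMRES to the Helmholtz equation with shifted Laplacian preconditioning: what is the largest shift for which wavenumber-independent convergence is guaranteed?*, Numer. Math., 131 (2015), pp. 567–614.

[8] L. García Ramos, O. Sète, and R. Nabben, *Preconditioning the Helmholtz equation with the shifted Laplacian and Faber polynomials*, Electron. Trans. Numer. Anal., 54 (2021), pp. 534–557.

[9] A. Greenbaum and L. Gurvits, *Max-min properties of matrix factor norms*, SIAM J. Sci. Comput., 15 (1994), pp. 348–358.

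[10] H. Henson and R. B. Morgan, *Polynomial preconditioning for indefinite matrices*, arXiv:2510.14816, 2025.

[11] M. Jakobsen, *Cayley-transform analysis and numerical validation of the convergent Born series for the Helmholtz equation*, arXiv:2604.20282, 2026.

[12] W. Joubert, *A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems*, SIAM J. Sci. Comput., 15 (1994), pp. 427–439.

[13] T. Koch and J. Liesen, *The conformal 'bratwurst' maps and associated Faber polynomials*, Numer. Math., 86 (2000), pp. 173–191.

[14] D. Lafontaine, E. A. Spence, and J. Wunsch, *For most frequencies, strong trapping has a weak effect in frequency-domain scattering*, Comm. Pure Appl. Math., 74 (2021), pp. 2025–2063.

[15] S. Tikhonov and P. Yuditskii, *Sharp Remez inequality*, Constr. Approx., 52 (2020), pp. 233–246.

[16] M. B. van Gijzen, Y. A. Erlangga, and C. Vuik, *Spectral analysis of the discrete Helmholtz operator preconditioned with a shifted Laplacian*, SIAM J. Sci. Comput., 29 (2007), pp. 1942–1958.
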